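\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\fs}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Near-Optimal Tracking of Tailored Controllers\\ for Finite Classes of Episodic Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayesian control rule minimizes the deviation from the controller tailored to the true plant, but it ignores the effect of its actions on what it will learn. This work shows that the full closed-loop problem can be solved approximately without planning across episodes. The setting is a class of $N$ plants that restart after each episode, with arbitrary prior, noise and tailored controllers. For every number $T$ of episodes, a single greedy rule has expected cumulative squared Hellinger deviation $O(\ln N\ln(NT))\cdot(\mathrm{optimum}+1)$. If the plants and tailored controllers are Markov and episodes have $H$ cycles, the rule runs in polynomial time at the cost of a factor $H^2$. One further logarithm gives the same guarantee for the relative entropy of the action stream. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the factors $\ln N$ and $H^{1-\varepsilon}$ are each unavoidable for that criterion, and no efficient controller has a polylogarithmic ratio for ordinary utility regret, even on Bernoulli bandits.
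\end{abstract}

\noindent\emph{Keywords:} Adaptive control, Dual control, Bayesian control rule, Hellinger distance, Approximation algorithms

\section{Introduction}

An engineer who knows how a plant responds to every input can design its controller in advance. Examples are a dosing schedule for a patient of known metabolism and a route for a vehicle on surveyed terrain. If the plant is only known to be one of several candidates, then each action has two effects: it steers the plant, and it determines what will be learned about it \citep{feldbaum}. Balancing the two exactly calls for dynamic programming over posterior distributions. This is out of reach even when a good controller is at hand for every candidate \citep{duff}.

Relative entropy criteria have been proposed as a route to tractable control \citep{todorov}. For the adaptive problem, \citet{ob-rule} ask that the controller stay close to the one tailored to the true plant. They obtain the \emph{Bayesian control rule}, a general form of the sampling rule of \citet{thompson}. \citet{ob-conv} prove its convergence for finitely many plants under boundedness and consistency assumptions. Later work gives rates in bandit problems \citep{gopalan} and asymptotic optimality of a variant in countable classes \citep{leike}. These results do not compare a rule with the \emph{best adaptive controller} for the given prior and horizon. The same is true of asymptotic efficiency \citep{graves}, which fixes the class and lets the horizon grow, and of the worst-case theories of \citet{russo} and \citet{foster}.

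The closest comparisons of that kind concern two special situations. In bandits with independent arms, Thompson sampling selects a wrong arm at most twice as often as the best policy. This was conjectured by \citet{guha} and proved by \citet{sellke}, and it fails without independence. In pure identification, where the cost of a test does not depend on the truth, logarithmic ratios are known for noiseless tests \citep{golovin,navidi} and for binary classification \citep{price}. For noisy tests, the ratio of \citet{gan} depends on a separation parameter.

The aim of this paper is to obtain such a comparison for control, with no assumption of independence, separation, boundedness or consistency. The analysis is limited to finitely many plants that restart after each episode. The main result, Theorem~\ref{th:main}, states that a rule optimizing one episode at a time has loss $O(\ln N\ln(NT))\cdot(\mathrm{optimum}+1)$, for a class of squared-distance losses that includes the Hellinger deviation from the tailored controller. Theorem~\ref{th:markov} gives a polynomial-time version for Markov modes, with an extra factor $H^2$, and treats the relative entropy criterion. Theorem~\ref{th:regret} shows that no such efficient rule exists for utility regret unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In this sense, following a tailored controller is an easier problem than maximizing utility.

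The rule minimizes a ratio of loss to information, as information-directed sampling does with a squared numerator \citep{russo}. Its measure of information weights pairs of hypotheses by their disagreement. That idea comes from active learning \citep{golovin,tosh17,tosh22}.

\section{Preliminaries}

Let $\fs{A}$ and $\fs{O}$ be finite sets of actions and observations. The interaction consists of episodes $t=1,2,\ldots$, each made of $H$ cycles. An episode produces a string $y=a_1o_1\ldots a_Ho_H$. A \emph{plant} specifies the probabilities $Q(o_i|ao_{<i}a_i)$ and a \emph{policy} specifies the probabilities $u(a_i|ao_{<i})$. Both may depend on the whole history of the current episode. Together they define a distribution $Q^u$ over strings. The case $H=1$ covers bandits with arbitrary finite feedback.

There is a set $\fs{M}$ of $N\ge2$ \emph{operation modes}. Mode $m$ consists of a plant $Q_m$ and a policy $\phi_m$, called its \emph{tailored controller}. No optimality property of $\phi_m$ is needed. The desired I/O distribution of mode $m$ is $P_m:=Q_m^{\phi_m}$. The true mode is drawn once, from a prior with $P(m)>0$ for all $m$.

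An \emph{adaptive controller} $\pi$ selects the policy $u_t$ of episode $t$ from a set $\fs{U}$, as a function of $y_1,\ldots,y_{t-1}$ and of a random seed. Unless stated otherwise, $\fs{U}$ contains all policies, so that every causal controller is allowed. Actions are treated as interventions, and the posterior before episode $t$ is
\[
 w_t(m)\propto P(m)\prod_{s<t}Q_m^{u_s}(y_s).
\]
Expectation is written $\E_m$ when the true mode is $m$, and $\E$ when it is drawn from the prior. Expectation over a single episode drawn from $Q_m^u$ is written $\E_m^u$. The notation $f\lesssim g$ means $f\le Cg$ for a universal constant $C$. Constants are not optimized.

The squared Hellinger distance is $h(p,q):=1-\sum_z\sqrt{p(z)q(z)}\in[0,1]$. It is convex in each argument, and $\sqrt h$ is a metric. It satisfies $h\le\TV\le\sqrt{2h}$ and $2h\le\KL$. Since $p\le 2q+2(\sqrt p-\sqrt q)^2$, every function $f$ with values in $[0,1]$ obeys
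\begin{equation}\label{eq:change}
 \E_pf\le2\,\E_qf+4h(p,q).
\end{equation}
The abbreviation $h_u(m,k):=h(Q_m^u,Q_k^u)$ is used throughout.

\section{Bayesian Control Rule}

\citet{ob-rule} evaluate the relative entropy between the tailored and the adaptive controller along a fixed sequence of interventions. If one keeps the action part of their criterion and lets the interventions be the controller's own actions, one obtains the \emph{closed-loop relative entropy}
\[
 C_T(\pi):=\sum_mP(m)\,\E_m\sum_{t=1}^T\sum_{i=1}^H
 \KL\bigl(\phi_m(\cdot|ao_{<i})\,\|\,u_t(\cdot|ao_{<i})\bigr),
\]
where $ao_{<i}$ is the history within episode $t$. When the tailored controllers are deterministic, another natural criterion is $W_T(\pi)$, the expected number of cycles with a wrong action. The infima over all adaptive controllers are denoted by $C_T^*$ and $W_T^*$.

In a single cycle with posterior $w$, let $b:=\sum_mw(m)\phi_m$. For any action distribution $p$,
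\[
 \sum_mw(m)\KL(\phi_m\|p)=\sum_mw(m)\KL(\phi_m\|b)+\KL(b\|p).
\]
The Bayesian control rule plays $b$ and thus minimizes the current term. In closed loop, however, $p$ also affects all later terms.

The familiar example of a revealing action \citep{russo} shows how much this can matter. Take $H=1$ and two equally likely modes. Each mode has its own tailored arm, which succeeds with probability $\frac12+\frac1{8T}$ under that mode and $\frac12-\frac1{8T}$ under the other. A third action reveals the mode, so $W_T^*\le1$. The Bayesian control rule never takes it. Its histories under the two modes are within total variation $\frac14$, and hence $W_T\ge 3T/8$. A good controller must therefore decide when to leave the tailored policies in order to probe.

\section{Tracking Losses}

It is convenient to work with a bounded criterion first and to return to $C_T$ later. The \emph{Hellinger loss} of policy $u$ under mode $m$ is $h(Q_m^u,P_m)$. It compares the actual closed loop with the desired one. For deterministic $u$ and $\phi_m$, it equals the probability that the episode contains a wrong action.

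Only the geometry of this loss matters, which motivates the following definition. Suppose that a metric space of diameter at most one contains a target $x_m$ for each mode and a point $x_m^u$ for each mode and policy, with $\dist(x_m^u,x_k^u)^2\le h_u(m,k)$. Then
\[
 \ell_u(m):=\dist(x_m^u,x_m)^2
\]
is called a \emph{tracking loss}, and $d(m,k):=\dist(x_m,x_k)^2$ is the \emph{disagreement} of $m$ and $k$. The Hellinger loss is the case $x_m^u=Q_m^u$ and $x_m=P_m$. Taking $x_m^u=u$ gives the squared distance from $u$ to $\phi_m$ in any metric on policies of diameter at most one. The triangle inequality yields
\begin{align}
 d(m,k)&\le3\bigl(\ell_u(m)+h_u(m,k)+\ell_u(k)\bigr),\label{eq:tri1}\\
 \ell_u(m)&\le3\bigl(h_u(m,k)+\ell_u(k)+d(k,m)\bigr).\label{eq:tri2}
\end{align}
For a fixed tracking loss, define
\[
 L_T(\pi,m):=\E_m\sum_{t\le T}\ell_{u_t}(m),\qquad
 L_T(\pi):=\sum_mP(m)L_T(\pi,m),\qquad L_T^*:=\inf_\pi L_T(\pi).
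\]

\section{Hellinger Processes}

The divergence processes of \citet{ob-conv} add up log-likelihood ratios, and their fluctuations are controlled by assumption. No such assumption is needed if one adds up conditional Hellinger distances instead. Bounds of the following type are classical \citep{jacod,jayram}. A proof is included for completeness.

\begin{lemma}\label{lem:chain}
Let $p,q$ be distributions over strings $z_1\ldots z_n$, specified by conditional probabilities. Put $h_i:=h(p(\cdot|z_{<i}),q(\cdot|z_{<i}))$ and $\alpha:=\E_p\min\{1,\sum_ih_i\}$. Then $\alpha/10\le h(p,q)\le12\alpha$.
\end{lemma}

\begin{proof}
Work under $p$ and let $Y_i:=\sqrt{q(z_{\le i})/p(z_{\le i})}$, so that $h(p,q)=1-\E Y_n$. The conditional mean of $Y_i$ is $Y_{i-1}(1-h_i)$. Hence every stopping time $\sigma\le n$ satisfies
\[
 1-\E Y_\sigma=\E\sum_{i\le\sigma}Y_{i-1}h_i\qquad\text{and}\qquad\E Y_\sigma^2\le1.
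\]

For the upper bound, let $\sigma$ be the first $i<n$ with $Y_i>2$ or $h_1+\cdots+h_{i+1}>1$, and let $\sigma=n$ if there is none. Then $1-\E Y_\sigma\le2\alpha$, and so $\E(Y_\sigma-1)^2\le4\alpha$. On $\{\sigma<n\}$ there are two cases. Either $Y_\sigma>2$, which gives $Y_\sigma\le2(Y_\sigma-1)^2$, or $Y_\sigma\le2$ and $\sum_ih_i>1$. Thus
\[
 h(p,q)\le1-\E Y_\sigma+\E[Y_\sigma;\sigma<n]\le2\alpha+8\alpha+2\alpha.
\]

For the lower bound, let $B$ be the set of strings having a prefix whose $q$-probability is less than a quarter of its $p$-probability. Then $q(B)\le p(B)/4$, so $2h(p,q)\ge(\sqrt{p(B)}-\sqrt{q(B)})^2\ge p(B)/4$. Outside $B$ one has $\sum_ih_i\le2\sum_iY_{i-1}h_i$. Therefore $\alpha\le p(B)+2h(p,q)\le10h(p,q)$.
\end{proof}

\section{Price of Information}

Some distinctions between modes are worth more than others. Suppose that almost all of the posterior lies on modes with the same target. Then the distinctions that matter are those between this majority and the few remaining modes, even though they carry little entropy. Pairs of modes should therefore be weighted by their disagreement, and the weights should be renormalized.

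Fix a distribution $w$ over $\fs{M}$ and an integer $t\ge1$. Put $d_t:=d+1/t$ and
\[
 V:=\sum_{m,k}w(m)w(k)d_t(m,k),\qquad
 \mu(m,k):=\frac{w(m)w(k)d_t(m,k)}{V},\qquad \nu(m):=\sum_k\mu(m,k).
\]
Thus $\mu$ is a symmetric distribution over pairs, with marginal $\nu$. The \emph{expected loss} and the \emph{gain} of a policy are
\[
 \Delta(u):=\sum_mw(m)\ell_u(m),\qquad G(u):=\frac1t+\sum_{m,k}\mu(m,k)h_u(m,k).
\]
The \emph{price of information} is $\rho:=\inf_{u\in\fs{U}}\Delta(u)/G(u)$. When $w$ is the posterior $w_t$, these quantities are written $\Delta_t$, $G_t$ and $\rho_t$.

\begin{lemma}\label{lem:triple}
One has $w\le4\nu$. Moreover, if $\sqrt g$ is a pseudometric on $\fs{M}$, then
\[
 \sum_{m,j}\nu(m)w(j)g(m,j)\le48\sum_{m,k}\mu(m,k)g(m,k).
\]
\end{lemma}

\begin{proof}
Both $f=d_t$ and $f=g$ satisfy $f(j,k)\le2f(j,m)+2f(m,k)$. Averaging this inequality for $d_t$ over $j,k\sim w$ gives $V\le4\sum_kw(k)d_t(m,k)$, which is the first claim.

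Now consider the three sides of a triangle $m,k,j$. By the same inequality, $d_t$ is at least a quarter of its largest value on two or more sides. The same holds for $g$, so some side has both properties. Hence $d_t(m,k)g(m,j)$ is at most $16$ times the sum of $d_t\,g$ over the three sides. Averaging over independent $m,k,j\sim w$ and dividing by $V$ gives the second claim.
\end{proof}

In particular, the averages $\bar h_u(m):=\sum_jw(j)h_u(m,j)$ satisfy
\begin{equation}\label{eq:hbar}
 \sum_m\nu(m)\bar h_u(m)\le48\,G(u),\qquad\sum_mw(m)\bar h_u(m)\le192\,G(u).
\end{equation}
The price refers to a single episode. Nevertheless, it bounds from below the total loss of every adaptive controller, however far ahead that controller plans.

\begin{theorem}\label{th:price}
For every tracking loss, every $w$ and $t$, and every adaptive controller $\pi$,
\[
 \rho\lesssim1+\sum_mw(m)L_t(\pi,m).
\]
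\end{theorem}

\begin{proof}
By fixing a seed that is at least as good as average, one may assume that $u_s$ is a function of $y_1,\ldots,y_{s-1}$. Let $R:=1+\sum_mw(m)L_t(\pi,m)$. The quantities $w,\mu,\Delta$ and $G$ are not updated during the proof.

\emph{Stopping.} Put $\varepsilon:=10^{-7}$, and let $\tau$ be the first $s$ with $G(u_1)+\cdots+G(u_s)>\varepsilon$. Since $G\ge1/t$, one has $\tau\le t$. Let $Z$ be the sequence $y_1,\ldots,y_{\tau-1}$, padded with blanks to length $t$. It determines $\tau$ and $u_1,\ldots,u_\tau$.

Let $\PP_m$ be the law of $Z$ under mode $m$. Let $\bar\PP$ be its law when each $y_s$ is drawn from $\sum_jw(j)Q_j^{u_s}$. Whether $s<\tau$ is known before episode $s$. So Lemma~\ref{lem:chain} and convexity give
\[
 h(\bar\PP,\PP_m)\le12\,\E_{\bar\PP}\sum_{s<\tau}\bar h_{u_s}(m).
\]
By \eqref{eq:hbar}, the $\nu$-average of the right-hand side is at most $576\varepsilon$. The $\nu$-average of $\TV(\bar\PP,\PP_m)$ is therefore at most $34\sqrt\varepsilon$, and its $w$-average is at most $136\sqrt\varepsilon$. Both are below $1/20$.

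\emph{A typical realization.} Let $S(i):=1+\sum_{s\le\tau}\ell_{u_s}(i)$, which is a function of $Z$ and of the mode $i$. Draw $(m,k)\sim\mu$, $j\sim w$ and $Z\sim\bar\PP$ independently. Consider the six inequalities
\begin{gather}
 S(m)\le\frac{10R\,d_t(m,k)}V,\qquad S(k)\le\frac{10R\,d_t(m,k)}V,\qquad S(j)\le10R,\label{eq:good1}\\
 \sum_{s<\tau}h_{u_s}(m,k)\le1,\qquad\sum_{s<\tau}\bar h_{u_s}(j)\le1,\qquad\sum_iw(i)d(i,j)\le10V.\label{eq:good2}
\end{gather}
If $Z$ were drawn from $\PP_m$, then the mean of $S(m)V/d_t(m,k)$ would be at most
\[
 \sum_{m,k}w(m)w(k)\bigl(1+L_t(\pi,m)\bigr)=R.
\]
By Markov's inequality and the total variation bound, the first inequality in \eqref{eq:good1} fails with probability at most $\frac1{10}+\frac1{20}$. The other two have the same bound, using $\PP_k$ and $\PP_j$.

Given $Z$, the left-hand sides in \eqref{eq:good2} have means at most $\varepsilon$, $192\varepsilon$ and $V$. The total failure probability is thus at most $0.55+193\varepsilon<1$. Fix a realization in which all six inequalities hold.

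\emph{Its duration and cost.} Including the term $s=\tau$ raises the first two sums in \eqref{eq:good2} to at most $2$. Summing \eqref{eq:tri1} over $s\le\tau$, and using $\tau/t\le1$, gives
\[
 \tau\,d_t(m,k)\le3\bigl(S(m)+S(k)\bigr)+1\le\frac{80R\,d_t(m,k)}V.
\]
Hence $\tau V\le80R$. Next, \eqref{eq:tri2} implies $\Delta(u)\le3\bigl(\bar h_u(j)+\ell_u(j)+\sum_iw(i)d(i,j)\bigr)$ for every $u$. It follows that
\[
 \rho\,\varepsilon\le\rho\sum_{s\le\tau}G(u_s)\le\sum_{s\le\tau}\Delta(u_s)\le3(2+10R+10\tau V)\lesssim R.\qedhere
\]
\end{proof}

\section{Information Budget}

Theorem~\ref{th:price} bounds the cost of one unit of gain. It remains to bound the number of units that can be collected. Because $\mu$ is renormalized in every episode, the gain need not become small when the posterior concentrates. In addition, the bound is needed under each mode separately, since unlikely modes may be responsible for most of the optimal loss. Both points are handled by fractional powers of likelihood ratios, a standard device in the study of posteriors \citep{zhang}. Here the exponent is chosen close to one.

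\begin{theorem}\label{th:budget}
For every tracking loss, adaptive controller, mode $m$ and horizon $T$,
\[
 \E_m\sum_{t\le T}G_t(u_t)\lesssim\ln N\cdot\ln\frac{2T}{P(m)}.
\]
\end{theorem}

\begin{proof}
Let $\theta:=1/(2+\ln N)$, so that $\theta\le\frac12$ and $N^\theta\le e$. Every nonnegative vector $v$ indexed by $\fs{M}$ satisfies
\begin{equation}\label{eq:norm}
 \Bigl(\sum_jv_j\Bigr)^{1-\theta}\le\sum_jv_j^{1-\theta}\le e\Bigl(\sum_jv_j\Bigr)^{1-\theta}.
\end{equation}
The weighted inequality of arithmetic and geometric means gives $p^\theta q^{1-\theta}\le2\theta\sqrt{pq}+(1-2\theta)q$. Consequently,
\begin{equation}\label{eq:renyi}
 \E_m^u\bigl(Q_j^u(y)/Q_m^u(y)\bigr)^{1-\theta}\le1-2\theta\,h_u(j,m).
\end{equation}

Let $f_t$ be either $d_t$ or the constant function $1$. In both cases $f_t$ is nonincreasing in $t$ and takes values in $[1/t,2]$. Under mode $m$ one has $w_t(m)>0$ almost surely, so one can define
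\[
 \Phi_t:=\min_{c\in\fs{M}}\sum_j\Bigl(\frac{w_t(j)f_t(c,j)}{w_t(m)}\Bigr)^{1-\theta}.
\]
Let $c_t$ be a minimizer, and let $p_t$ be the distribution proportional to $w_t(j)f_t(c_t,j)$. By \eqref{eq:norm}, the $j$th term makes up a fraction at least $p_t(j)/e$ of $\Phi_t$. Bound $\Phi_{t+1}$ from above by keeping $c_t$ and $f_t$. Then \eqref{eq:renyi} and Jensen's inequality yield
\[
 \E_m\ln\Phi_{t+1}\le\E_m\ln\Phi_t-\frac{2\theta}e\,\E_m\sum_jp_t(j)h_{u_t}(j,m).
\]
Now $\Phi_1\le2e/P(m)$ by \eqref{eq:norm}, and the term $j=m$ shows that $\Phi_{T+1}\ge1/(T+1)$. Summing over $t$ gives
\begin{equation}\label{eq:sum}
 \E_m\sum_{t\le T}\sum_jp_t(j)h_{u_t}(j,m)\le\frac e{2\theta}\ln\frac{2e(T+1)}{P(m)}.
\end{equation}
For $f_t=1$, this is a statement about $p_t=w_t$.

It remains to compare $\nu$ with these two distributions. Fix $t$, take $f_t=d_t$, and write $V(c):=\sum_jw_t(j)d_t(c,j)$. The $w_t$-average of $V(c)$ is $V$, so some $c$ has $V(c)\le V$. The minimality of $c_t$ and \eqref{eq:norm} give $V(c_t)^{1-\theta}\le eV^{1-\theta}$, and hence $V(c_t)\le e^2V$. Therefore
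\[
 \nu(j)\le\frac{2w_t(j)\bigl(d_t(j,c_t)+V(c_t)\bigr)}V\le2e^2\bigl(p_t(j)+w_t(j)\bigr).
\]
Finally, $h_u(j,k)\le2h_u(j,m)+2h_u(k,m)$ implies $G_t(u)\le1/t+4\sum_j\nu(j)h_u(j,m)$. The two cases of \eqref{eq:sum}, together with $\sum_{t\le T}1/t\le1+\ln T$, complete the proof.
\end{proof}

\section{Probing}

The two theorems suggest buying information at about its current price. For $\beta\ge1$, an adaptive controller is said to be \emph{$\beta$-probing} if in every episode
\[
 \Delta_t(u_t)\le\beta\,(\rho_t+1)\,G_t(u_t).
\]
Choosing $u_t$ to minimize $\Delta_t(u)/G_t(u)$, exactly or within an additive error of one, gives a $1$-probing controller. This choice does not involve the horizon. Write
\[
 \Lambda_T:=\ln N\cdot\ln(NT).
\]

\begin{theorem}\label{th:main}
Consider any class of $N$ episodic operation modes, any prior, any policy set $\fs{U}$ and any tracking loss. Every $\beta$-probing controller satisfies, for all $T$ simultaneously,
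\[
 L_T\lesssim\beta\,\Lambda_T\,(L_T^*+1).
\]
\end{theorem}

\begin{proof}
Since $L_T=\E\sum_{t\le T}\Delta_t(u_t)$, it suffices to show that every adaptive controller satisfies
\begin{equation}\label{eq:master}
 \E\sum_{t\le T}(\rho_t+1)\,G_t(u_t)\lesssim\Lambda_T\,(L_T^*+1).
\end{equation}
Let $\pi$ be any competitor, and put $R(m):=1+L_T(\pi,m)\le2T$. For $t\le T$, apply Theorem~\ref{th:price} to $w_t$ and to $\pi$ started afresh. This gives $\rho_t+1\lesssim\sum_mw_t(m)R(m)$.

Bayes' rule gives $\E[w_t(m)G_t(u_t)]=P(m)\,\E_mG_t(u_t)$. By Theorem~\ref{th:budget}, the left-hand side of \eqref{eq:master} is therefore at most a constant times
\[
 \ln N\sum_mP(m)R(m)\ln\frac{2T}{P(m)}.
\]
If $P(m)\ge1/(NT)$, the last logarithm is at most $\ln(2NT^2)$. The function $x\ln(2T/x)$ increases on $(0,\frac12]$, so each of the other modes contributes at most $2\ln(2NT^2)/N$ to the sum. The sum is thus at most $(L_T(\pi)+3)\ln(2NT^2)$. Taking the infimum over $\pi$ proves \eqref{eq:master}.
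\end{proof}

Three consequences are worth recording.

\emph{An index rule.} Let $H=1$, let each $\phi_m$ be a single action, and let $\fs{U}=\fs{A}$ carry the discrete metric. Then $L_T=W_T$. If $b_t(a)$ is the probability that the Bayesian control rule gives to $a$, the probing rule is
\[
 a_t\in\arg\min_a\frac{1-b_t(a)}{G_t(a)}.
\]
It satisfies $W_T\lesssim\Lambda_T(W_T^*+1)$ for every finitely supported prior, however the arms are correlated. For independent arms, the factor two of \citet{sellke} is sharper.

\emph{Convergence.} Take the Hellinger loss and allow all policies. If two modes with $P_m\ne P_k$ have $h_u(m,k)=0$ for every $u$, then every controller has linear loss by \eqref{eq:tri1}. Otherwise $L_T^*=O(\ln T)$, with a constant depending on the class. Indeed, one can run a separating policy $n=O(\ln T)$ times for each such pair and then follow the mode of largest likelihood. Under $m$, this selects $k$ with probability at most $(1-h_u(m,k))^n$. Hence a $1$-probing controller has loss $O(\ln^2T)$ whenever any controller has sublinear loss.

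\emph{Worst case over modes.} For a known horizon, the same ratio can be attained for $\max_mL_T(\pi,m)$. Generate priors $P^1,\ldots,P^n$ by the multiplicative weights method \citep{freund}. The payoff of mode $m$ in round $r$ is the loss in one simulated run, under $m$, of a $\beta$-probing controller with prior $P^r$. Payoffs lie in $[0,T]$, so for some $n=O(T^2\ln N)$ the average payoff of every mode exceeds the average $P^r$-weighted payoff by at most one. Now run the controller of a uniformly chosen round. Taking expectations and applying Theorem~\ref{th:main} bounds its loss under every mode by a constant times $\beta\Lambda_T(\inf_\pi\max_mL_T(\pi,m)+1)$.

\section{Median Plant}

For $H>1$, probing requires an optimization over policies that involves all $N$ plants at once. This section reduces it to planning in a single plant. The modes are called \emph{Markov} if $\phi_m(a_i|\cdot)$ depends only on $(i,o_{i-1})$ and $Q_m(o_i|\cdot)$ depends only on $z_i:=(i,o_{i-1},a_i)$, where $o_0$ is a fixed initial state.

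Averaging the transition probabilities gives a poor surrogate. If a different unlikely mode has an unusual transition in each cycle, then the averaged plant often makes an unusual transition, although most modes never do. A median avoids this effect. The metric median used here is familiar from robust estimation \citep{hsu}, and it is taken separately for each transition.

Fix $w$, and write $h_z(m,k):=h(Q_m(\cdot|z),Q_k(\cdot|z))$. Let $r_z(m)$ be the least $r$ such that $w\{k:h_z(m,k)\le r\}>\frac12$, and let $j(z)$ be a mode minimizing $r_z$. The \emph{median plant} is
\[
 \tilde Q(\cdot|z):=Q_{j(z)}(\cdot|z).
\]
It is a center of the posterior under all policies at once.

\begin{lemma}\label{lem:median}
For Markov modes and all $m$, $z$ and $u$,
\[
 h_z(m,j(z))\le8\sum_kw(k)h_z(m,k)\qquad\text{and}\qquad h(Q_m^u,\tilde Q^u)\lesssim\bar h_u(m).
\]
\end{lemma}

\begin{proof}
The two sets defining $r_z(m)$ and $r_z(j(z))$ intersect, so $h_z(m,j(z))\le4r_z(m)$. By the minimality of $r_z(m)$, the modes $k$ with $h_z(m,k)\ge r_z(m)$ have weight at least $\frac12$. This proves the first claim.

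For an episode $y$, put $F_{mk}(y):=\sum_ih_{z_i}(m,k)$. Then
\begin{equation}\label{eq:path}
 \min\Bigl\{1,\sum_ih_{z_i}(m,j(z_i))\Bigr\}\le16\sum_kw(k)\min\{1,F_{mk}(y)\}.
\end{equation}
This is immediate if the modes with $F_{mk}(y)>1$ have weight at least $\frac14$. Otherwise, for each $i$, the modes satisfying both $F_{mk}(y)\le1$ and $h_{z_i}(m,k)\ge r_{z_i}(m)$ have weight at least $\frac14$. The sum on the right is then at least $\frac14\sum_ir_{z_i}(m)$, which gives \eqref{eq:path}. The second claim follows by taking $\E_m^u$ and applying Lemma~\ref{lem:chain} to both sides.
\end{proof}

In the next theorem, $L_T$ refers to the Hellinger loss, and the optima range over all adaptive controllers. Time is counted in arithmetic operations and square roots.

\begin{theorem}\label{th:markov}
For Markov modes, there is an adaptive controller whose running time in episode $t$ is polynomial in $N,|\fs{A}|,|\fs{O}|,H$ and $t$, and which satisfies, for all $T$,
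\[
 L_T\lesssim H^2\Lambda_T\,(L_T^*+1),\qquad C_T\lesssim H^2\Lambda_T\ln(NHT)\,(C_T^*+1).
\]
If the tailored controllers are deterministic, it also satisfies $W_T\lesssim H^2\Lambda_T(W_T^*+1)$.
\end{theorem}

\begin{proof}
Fix $t$ and $w=w_t$. Let $F_m^u(y):=\sum_ih(u(\cdot|ao_{<i}),\phi_m(\cdot|ao_{<i}))$. With $\tilde\E^u$ denoting expectation under $\tilde Q^u$, define
\[
 D(u):=\sum_mw(m)\E_m^uF_m^u,\qquad
 \tilde D(u):=\sum_mw(m)\tilde\E^uF_m^u,\qquad
 \tilde G(u):=\frac1t+\sum_{m,k}\mu(m,k)\tilde\E^uF_{mk}.
\]
By Lemma~\ref{lem:chain}, $\ell_u(m)$ is within constant factors of $\E_m^u\min\{1,F_m^u\}$. Likewise, $h_u(m,k)$ is within constant factors of $\E_m^u\min\{1,F_{mk}\}$.

\emph{Comparison.} By Lemma~\ref{lem:median} and \eqref{eq:hbar}, the averages of $h(Q_m^u,\tilde Q^u)$ under $\nu$ and under $w$ are both $\lesssim G(u)$. Apply \eqref{eq:change} to $F_m^u/H$, to $\min\{1,F_m^u\}$ and to $\min\{1,F_{mk}\}$. Since $F\le H\min\{1,F\}$ for $F\in[0,H]$, this gives, for every policy,
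\begin{equation}\label{eq:compare}
 D\lesssim\tilde D+HG,\qquad\tilde D\lesssim H(\Delta+G),\qquad\tilde G\lesssim HG.
\end{equation}
Conversely,
\[
 G(u)-\frac1t\le4\sum_m\nu(m)h(\tilde Q^u,Q_m^u)
 \lesssim\tilde\E^u\sum_i\sum_{m,k}\nu(m)w(k)h_{z_i}(m,k)\lesssim\tilde G(u).
\]
The second step uses Lemma~\ref{lem:chain} and the first claim of Lemma~\ref{lem:median}. The third uses Lemma~\ref{lem:triple} with $g=h_{z_i}$. Thus $G\lesssim\tilde G$, and $\tilde\rho:=\inf_u\tilde D(u)/\tilde G(u)$ satisfies $\tilde\rho\lesssim H(\rho+1)$.

\emph{Planning.} The sum $\sum_y\sqrt{P_m(y)P_k(y)}$ can be computed by a forward recursion over the cycles. So $d$, $\mu$ and $\tilde Q$ are available in polynomial time.

For fixed $\lambda$, minimizing $\tilde D-\lambda\tilde G$ is a Markov decision problem in $\tilde Q$ with additive costs. Each step of backward induction minimizes a convex function of the form $\sum_a\bigl(q_ap(a)-b_a\sqrt{p(a)}\bigr)$, with $b_a\ge0$, over the simplex. Solving each step to accuracy $1/(Ht)$ gives a policy within $1/t$ of the infimum.

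Try $\lambda=1,2,4,\ldots$ until the returned policy $v$ has $\tilde D(v)-\lambda\tilde G(v)\le1/t$. This happens at the latest when $\lambda>\tilde\rho$. Since $\tilde\rho\le Ht$, the total time is polynomial. Moreover $\tilde D(v)\le2(\tilde\rho+1)\tilde G(v)$, and \eqref{eq:compare} yields $D(v)\lesssim H^2(\rho+1)G(v)$.

\emph{Smoothing.} Put $\gamma:=1/(Ht)$. In every cycle, let $u_t:=(1-\gamma)v+\frac\gamma N\sum_m\phi_m$. Coupling the actions shows that $\TV(Q_m^{u_t},Q_m^v)\le1/t$ for all $m$. Hence $h_v(m,k)\le3h_{u_t}(m,k)+6/t$, and so $G(v)\le7G(u_t)$. Convexity gives $F_m^{u_t}\le F_m^v+1/t$, and so $D(u_t)\le D(v)+2H/t$. Therefore $D(u_t)\lesssim H^2(\rho+1)G(u_t)$. Restoring the episode index and using \eqref{eq:master},
\begin{equation}\label{eq:D}
 \E\sum_{t\le T}D_t(u_t)\lesssim H^2\Lambda_T\,(L_T^*+1).
\end{equation}

\emph{The three criteria.} For any controller, Lemma~\ref{lem:chain} shows that $L_T$ is at most a constant times the left-hand side of \eqref{eq:D}. This gives the first bound. Together with $2h\le\KL$, it also gives $L_T^*\lesssim C_T^*$.

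For $B\ge2$ and $0\le x\le B$, one has $x\ln x-x+1\lesssim(\sqrt x-1)^2\ln B$. Hence $\KL(p\|q)\lesssim h(p,q)\ln B$ whenever $p\le Bq$ \citep[see also][]{birge}. Smoothing ensures $\phi_m\le NHt\,u_t$ in every cycle, so \eqref{eq:D} implies the second bound.

Finally, suppose that $\phi_m$ selects the action $a$. Then $h(u,\phi_m)=1-\sqrt{u(a)}$ lies between $\frac12(1-u(a))$ and $1-u(a)$. So for any controller, $W_T$ is within a factor two of the left-hand side of \eqref{eq:D}. This gives $L_T^*\lesssim W_T^*$ and the last bound.
\end{proof}

\section{Hardness}

One may ask whether the dependence on $N$ and $H$ is necessary, and whether utility could have been treated in the same way. A controller is called \emph{efficient} if it is a randomized algorithm whose running time is polynomial in $T$ and in the size of the tables describing the modes and the prior. It has \emph{ratio} $\alpha$ for a criterion if its value is at most $\alpha\cdot(\mathrm{optimum}+1)$ on every instance.

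Two known results are used.
\begin{enumerate}
\item Set Cover on $n$ elements is NP-hard to approximate within $\frac12\ln n$ \citep{steurer}.
\item In Red-Blue Set Cover, one must select sets that cover all blue elements and as few red elements as possible. For each $\varepsilon>0$, this is NP-hard to approximate within $2^{(\ln n)^{1-\varepsilon}}$, where $n$ is the number of sets and elements \citep{carr,safra}.
\end{enumerate}
In the proofs below, $n$ is assumed to be large.

\begin{theorem}\label{th:hard}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold for both $C_T$ and $W_T$.
\begin{enumerate}
\item[(a)] No efficient controller has ratio $\frac1{50}\ln N$, even for $H=1$.
\item[(b)] For any constants $\varepsilon,c>0$, no efficient controller has ratio $H^{1-\varepsilon}N^c$ on Markov modes, even for $T=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given an instance of Set Cover, create a mode $0$ with prior $\frac12$, and a mode with prior $\frac1{2n}$ for each element. The actions are the sets and two further actions $a^0,a^1$. Playing a set returns $1$ if the true mode belongs to it. All other observations are $0$. The tailored action is $a^0$ for mode $0$ and $a^1$ for every other mode.

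Suppose that there is a cover of size $k\le n$. A controller can go through its sets, choosing uniformly among $a^0$, $a^1$ and the current set until that set has been played. Afterwards it knows the right action. Its cost is $C_T\le3k\ln3\le4k$. Since $1-p\le-\ln p$, one always has $W_T\le C_T$. Thus a controller of ratio $\alpha$ for either criterion has $W_T\le K:=\alpha(4k+1)$.

(a) Let $k$ be minimal and $T:=n^6$, and note that $K\le n^2$. Simulate the controller under mode $0$. With probability at least $\frac12$, it departs from $a^0$ at most $4K$ times. If such a run leaves element $i$ uncovered, then the same run is equally likely under mode $i$, where it has at least $T-4K$ wrong actions. For each $i$, these runs therefore have probability at most $2nK/(T-4K)$. By a union bound, the simulation produces a cover of size at most $4K\le\frac12k\ln n$ with probability at least $\frac13$.

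(b) Let $k$ be given, and use a single episode of length $H$. The observation now also records how many sets have been played, and only the first $k$ of them are answered. Let $E_i$ be the set of runs of mode $0$ in which the answered sets miss $i$. These runs are equally likely under mode $i$, and in every cycle the action is wrong for at least one of the two modes. Hence $W_1\ge H\,\PP_0(E_i)/(2n)$. If a cover of size $k$ exists, then $\sum_i\PP_0(E_i)\le2n^2K/H$. This is at most $\frac12$ when $H$ is a sufficiently large power of $n$. The simulation then finds such a cover with probability at least $\frac12$.
\end{proof}

Part (b) also explains the restriction to episodes: a plant that never restarts admits no useful ratio.

Now let $H=1$ and $\fs{O}=\{0,1\}$, and regard the observation as a reward with mean $r_m(a)$. The \emph{utility regret} is $\sum_mP(m)\,\E_m\sum_{t\le T}\bigl(\max_ar_m(a)-r_m(a_t)\bigr)$. Under this criterion, the cost of probing can fall on an arbitrary subset of the modes that agree about the best action. The next proof exploits this freedom.

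\begin{theorem}\label{th:regret}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $0<\varepsilon<1$. No efficient controller has ratio $2^{(\ln(N|\fs{A}|T))^{1-\varepsilon}}$ for the utility regret of Bernoulli bandits with $N$ modes.
\end{theorem}

\begin{proof}
Take a feasible instance of Red-Blue Set Cover with optimum $k$. One may assume $k\ge1$, because the case $k=0$ is easy to recognize. Add the set $S_0$ of all red elements, which does not change $k$. Put $\delta:=1/n$, $\eta:=n^{-3}$ and $T:=n^{11}$.

Each red element is a mode with prior $1/(2n)$, and each blue element is a mode with prior $1/(2n^2)$. A mode $0$ has the remaining prior, which is at least $\frac12$. The arms are the sets together with $a^0$ and $a^1$, and their means are as follows.
\begin{itemize}
\item A set has mean $\frac12-\delta$ if it contains the true mode, and $\frac12$ otherwise.
\item The arm $a^0$ always has mean $\frac12$.
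\item The arm $a^1$ has mean $\frac12+\eta$ under blue modes, and $\frac12-\eta$ otherwise.
\end{itemize}

\emph{The optimum.} To test a set, play it $\lceil8n^2\ln T\rceil$ times, and call it low if the average reward is below $\frac12-\frac\delta2$. By Hoeffding's inequality, a test errs with probability at most $2T^{-4}$. Test the sets of an optimal cover until one is low, and in that case also test $S_0$. Afterwards play $a^1$ if a low set was found and $S_0$ was not low, and play $a^0$ otherwise.

If no test errs, then mode $0$ and the uncovered red modes have no regret. The other modes have regret $\lesssim n\ln n$ and total prior at most $(k+1)/(2n)$. So the optimum is $\lesssim k\ln n$. A controller with the stated ratio $\alpha=n^{o(1)}$ thus has regret $K\lesssim\alpha k\ln n$, and in particular $K\le n^2$.

Simulate this controller under mode $0$. Let $X_S$ be $\delta^2$ times the number of plays of the set $S$. For an element $i$, let $X_i:=\sum_{S\ni i}X_S$.

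\emph{Red elements.} Fix a red $i$, and stop the run once sets containing $i$ have been played $q:=\lfloor n^2/200\rfloor$ times. Let $f\in[0,1]$ be the number of such plays in the stopped run, divided by $q$. Modes $0$ and $i$ differ only on these plays, each of which has squared Hellinger distance at most $2\delta^2$. By Lemma~\ref{lem:chain}, the laws of the stopped run have $h\le24\delta^2q\,\E_0f\le\frac18\E_0f$. Inequality \eqref{eq:change} then gives $\E_0f\le4\E_if$.

The regret under $i$ is at least $\delta q\,\E_if$, and $f\ge\min\{1,X_i\}$. Summing with the prior weights yields
\[
 \sum_{i\text{ red}}\E_0\min\{1,X_i\}\lesssim K.
\]

\emph{Blue elements.} For a blue $i$, let $E_i$ be the event that $X_i\le1$ and that $a^1$ is played at most $\eta^{-2}$ times. On $E_i$, the regret under $i$ is at least $\eta T/2$. Hence $\PP_i(E_i)\le4n^{-4}$.

Let $Y$ be the likelihood ratio of mode $0$ to mode $i$. Let $g_t$ be the difference of their means at the arm played at time $t$. Under mode $0$, the $t$th factor of $Y$ has conditional mean at most $1+6g_t^2$. Hence $\E_0[Y\exp(-6\sum_tg_t^2)]\le1$. On $E_i$ one has $\sum_tg_t^2\le5$, so the Cauchy--Schwarz inequality gives
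\[
 \PP_0(E_i)^2\le\PP_i(E_i)\,\E_0[Y;E_i]\le4e^{30}n^{-4}.
\]
Under mode $0$, the arm $a^1$ is played more than $\eta^{-2}$ times with probability at most $2K\eta\le2/n$. Thus, with probability $1-O(1/n)$, every blue element has $X_i>1$.

\emph{Rounding.} Select each set $S$ independently with probability $1-n^{-2X_S}$. With probability $1-O(1/n)$, all blue elements are covered. A red element is covered with conditional probability at most $2\ln n\cdot\min\{1,X_i\}$. By Markov's inequality, with probability at least $\frac12$ one obtains a cover with $O(\alpha k\ln^2n)$ red elements. For large $n$ this is less than $k\,2^{(\ln n)^{1-\varepsilon/2}}$, contradicting the hardness of Red-Blue Set Cover.
\end{proof}

\section{Summary and Conclusions}

The Bayesian control rule was derived from the wish to behave as much as possible like the controller tailored to the true plant. This work treats that problem in closed loop, for finitely many episodic plants. For every tracking loss, minimizing the ratio of expected loss to gain in each episode gives a loss of $O(\ln N\ln(NT))\cdot(\mathrm{optimum}+1)$ at every horizon.

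The proof rests on two facts. The \emph{price of information} is, up to constants, a lower bound on the loss of any adaptive controller. The \emph{information budget} is polylogarithmic, whatever the controller does. For Markov modes, the \emph{median plant} turns the rule into ordinary dynamic programming at the cost of a factor $H^2$, and one more logarithm covers the closed-loop relative entropy. Already for Bernoulli bandits, that criterion admits an efficient polylogarithmic approximation, while utility regret does not unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The upper and lower bounds do not match. For the number of wrong actions, the best efficient ratio at $H=1$ lies between the orders $\ln N$ and $\ln N\ln(NT)$, and the best exponent of $H$ lies between one and two. For modes that are not Markov, the guarantee of Theorem~\ref{th:main} holds, but no efficient way to solve the one-episode problem is claimed.

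\end{document}
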